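# Myopic Bayesian Learning from Diffuse Independent Priors Has a Uniformly Bounded Total Nash Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan (1991) considered myopic Bayesian players whose payoff functions are private and independently drawn from a common prior. He proved that if the prior densities are bounded above and away from zero, then expectations approach the set of Nash equilibria in every finite game. We show under the same hypothesis that the Nash gaps of the successive expectations have a finite sum, bounded by one constant for all games of a given size, all equilibrium selections, and all possible histories. More precisely, the total probability ever assigned to strategies that are $r$-inferior for a player is at most $\kappa\,d!\,e^{O(d)}\log(6/r)$. Here $d$ is the dimension of the player's payoff differences and $\kappa$ is the ratio of the bounds on that player's prior density. For small $r$, this is optimal as a function of $d$, $\kappa$, and $r$, up to the factor $e^{O(d)}$. The bound extends to a class of diffuse priors whose densities may vanish, including all polynomial densities. Finally, we show that absolutely continuous priors with full support do not suffice for convergence in every game, which answers a question raised by Jordan.

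## 1. Introduction

A player who knows only his own payoffs cannot compute a Nash equilibrium, but he can draw inferences about the other players' payoffs from their choices. Jordan (1991) models such inference as a *Bayesian strategy process* (BSP). Payoff functions are drawn independently from a common prior. In each period the players play a Bayesian Nash equilibrium of the one-shot game, observe the strategies chosen, and update their beliefs. Jordan's main result, his Theorem 3.8, assumes prior densities that are bounded above and away from zero. It states that the expectations then approach the Nash equilibria of the true game, for every game and along every possible history. It gives no bound on how much disequilibrium occurs on the way.

Later work has mostly concerned convergence with probability one, allowing patient players or more general beliefs (e.g., Kalai and Lehrer (1993), Jordan (1995), Nyarko (1998), Noguchi (2015)). Sandroni and Smorodinsky (1999) study the speed of rational learning. Fudenberg and Levine (1992) bound the number of poor forecasts in terms of the prior probability of the true type, which is zero in the present model. The closest result is due to Jordan (1992), who shows that for sufficiently uniform priors, expectations that converge to a regular Nash equilibrium do so exponentially. That theorem leaves aside irregular equilibria and expectations with several cluster points. I know of no earlier bound that applies to every game and every history.

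The present paper supplies such a bound. A player's *Nash gap* is the amount by which his true payoff from a best reply exceeds his true payoff from the mixed strategy that the others expect of him. Theorem 3.5 shows that, under Jordan's hypothesis, the sum of these gaps over all periods is at most $\kappa\,d!\,e^{O(d)}$. Here $d$ is the dimension of the player's payoff differences and $\kappa$ is the ratio of the bounds on his prior density. Consequently the expectations form an $\varepsilon$-Nash equilibrium in all but $O(1/\varepsilon)$ periods. The constant does not depend on the payoffs, the history, or the selection among Bayesian Nash equilibria. The theorem also covers a larger class of priors, called diffuse, which may have vanishing densities or lower-dimensional supports. For these priors it applies to every game in the support.

Two further results mark the limits of the theorem. Theorem 3.9 shows that the factorial and the linear dependence on $\kappa$ are both necessary, when the opponent's prior is suitably chosen within Jordan's class. Example 3.10 settles the question, left open in Jordan's Section 3.11, of whether convergence can fail when every prior is absolutely continuous. It can fail as soon as either density bound is dropped for a single player.

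The underlying geometry is related to online inverse optimization. Gollapudi et al. (2021) show that cutting planes through the centroid or the John center have total regret $e^{O(d\log d)}$. Specially designed algorithms achieve $O(d)$ (Cai et al. (2026)) and $O(\sqrt d)$ (Sakaue (2026), Gupta et al. (2026)). These results do not give the bound needed here, because the cuts in a BSP are dictated by equilibrium and can be arbitrarily shallow. From this literature I borrow the use of the volume of an inflated convex body to count stages. Comparisons with cylinders, and the harm done by thin directions, appear in Lobel, Paes Leme, and Vladu (2016).

Section 2 describes the model, Section 3 contains the results, and Section 4 concludes.

## 2. Bayesian Strategy Processes

**2.1 Definitions:** Each player $p=1,\dots,n$ has a finite strategy set $S_p$ with at least two elements. Write $S=\prod_pS_p$ and $S_{-p}=\prod_{q\ne p}S_q$. Payoff functions lie in the closed Euclidean unit ball $B\subset\mathbb R^S$, and $m$ is Lebesgue measure on $B$. A game is a profile $\pi=(\pi_p)_p\in B^n$, and $N(\pi)$ is its set of Nash equilibria.

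For $\theta\in\mathbb R^S$, $a\in S_p$, and a distribution $x$ on $S_{-p}$, let $\theta(a,x)$ be the expected payoff of $a$ against $x$. An *indifference hyperplane* for $p$ is a set $\{\theta:\theta(a,x)=\theta(b,x)\}$ with $a\ne b$.

We write $\mu_p\sim m$ if the probability measure $\mu_p$ has a density on $B$ that is bounded above and away from zero. The ratio of the essential supremum of this density to its essential infimum is the *density ratio*.

**2.2 Bayesian Strategy Processes:** Let $\pi$ be drawn from $\mu=\mu_1\times\cdots\times\mu_n$. In each period $t=1,2,\dots$, player $p$ chooses $s_{pt}$ by a measurable rule depending on $\pi_p$, the history $(s_1,\dots,s_{t-1})$, and independent private randomization. Let $\varphi$ be the resulting distribution on $B^n\times S^\infty$.

The likelihood of a history factors across players. Hence the conditional distribution of $s_t$ given a history of positive probability is a product distribution $\sigma_t=\prod_p\sigma_{pt}$, called the *expectation* for period $t$. We call $\varphi$ a BSP for $\mu$ if, almost surely, $s_{pt}$ maximizes $\pi_p(\cdot,\sigma_{-pt})$ for all $p$ and $t$.

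**2.3 Remarks:** These processes satisfy Jordan's Definition 2.4. Conversely, suppose that each $\mu_p$ gives probability zero to every indifference hyperplane for $p$, as it does in his Theorem 3.8. Then best replies are almost surely unique, so every process satisfying his definition has the form just described.

Given a sequence $(\sigma_t,s_t)_t$, define closed convex sets by $C_{p1}=B$ and
$$C_{pt}(a)=\{\theta\in C_{pt}:a\text{ maximizes }\theta(\cdot,\sigma_{-pt})\},\qquad C_{p,t+1}=C_{pt}(s_{pt}).$$
Part (i) of the next result is essentially Jordan's Proposition 3.6.

**2.4 Proposition:**

*(i) Let $\varphi$ be a BSP and $(\pi,s^\infty)\in\operatorname{supp}\varphi$. If $\mu_p$ gives probability zero to each indifference hyperplane for $p$, then for all $t$ we have $\pi_p\in C_{pt}$, $\mu_p(C_{pt})>0$, and*
$$\sigma_{pt}(a)=\mu_p(C_{pt}(a))/\mu_p(C_{pt})\qquad(a\in S_p).\tag{1}$$

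*(ii) Suppose that each $\mu_p$ has an almost everywhere positive density on $B$. Let $(\sigma_t,s_t)_t$ be a finite or infinite sequence of product distributions and strategy profiles that satisfies $\sigma_t(s_t)>0$ and (1) for all $p$ and $t$. Then some BSP has the expectations $\sigma_t$ along $(s_t)_t$. If $\pi_p$ belongs to all the sets $C_{pt}$ for each $p$, then $(\pi,s^\infty)$ is in its support for some $s^\infty$ equal to or extending $(s_t)_t$.*

**Proof:** (i) Every initial segment of $s^\infty$ has positive probability. Suppose that the posterior on player $p$'s payoff function before period $t$ is $\mu_p(\cdot\mid C_{pt})$. Almost every type has a unique best reply to $\sigma_{-pt}$. Thus (1) holds and, by independence, the next posterior is $\mu_p(\cdot\mid C_{p,t+1})$. The event that the history begins with $s_1,\dots,s_{t-1}$ and the type lies outside $C_{pt}$ is open and null, so $\pi_p\in C_{pt}$.

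(ii) Equation (1) says that $\sigma_t$ describes a Bayesian Nash equilibrium for the current posteriors. At each other history of positive probability, select any solution of (1). One exists by Brouwer's theorem, since ties are null and the right side is therefore continuous in $\sigma_{-pt}$.

Each $C_{pt}$ is convex with nonempty interior, so it meets every neighborhood of $\pi_p$ in a set of positive measure. Hence $\pi$, together with any initial segment of the given history, lies in the support of the corresponding marginal. Since $S$ is finite, a finite history with this property has a one-period extension with the same property. ∎

**2.5 Remarks:** Our examples fit a prior to a prescribed sequence with $\sigma_t(s_t)>0$. Suppose that $\sigma_{pt}(a)>0$ exactly when $m(C_{pt}(a))>0$. On each *exit set* $C_{pt}(a)$, $a\ne s_{pt}$, spread uniformly the mass
$$\sigma_{pt}(a)\prod_{\tau<t}\sigma_{p\tau}(s_{p\tau}).\tag{2}$$
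If the sequence ends at $T$, spread the remaining mass uniformly on $C_{p,T+1}$. The resulting *fitted prior* satisfies (1), and $\mu_p\sim m$. If the sequence is infinite, with $\prod_t\sigma_{pt}(s_{pt})=0$ and $m(\bigcap_tC_{pt})=0$, then (2) alone defines a prior. It satisfies (1) and has an almost everywhere positive density.

## 3. Bounds on Convergence to Nash Equilibrium

**3.1 Definitions:** Fix a BSP and a point $(\pi,s^\infty)$ in its support. The *loss* of $a\in S_p$ in period $t$ is
$$\lambda_{pt}(a)=\max_b\pi_p(b,\sigma_{-pt})-\pi_p(a,\sigma_{-pt})\in[0,2].$$
A strategy is *$r$-inferior* if its loss is at least $r$. Let $I_{pt}(r)$ be the probability that $\sigma_{pt}$ assigns to $r$-inferior strategies. The *Nash gap* is
$$g_{pt}=\sum_a\sigma_{pt}(a)\lambda_{pt}(a)=\int_0^2I_{pt}(r)\,dr.\tag{3}$$
Thus $\sigma_t$ is an $\varepsilon$-Nash equilibrium of $\pi$ exactly when $g_{pt}\le\varepsilon$ for all $p$.

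A *convex body* is a compact convex set with nonempty interior. We write $|K|$ for volume in the ambient dimension, $\operatorname{avg}_K$ for the uniform average over $K$, and $U$ for the closed unit ball.

A prior $\mu_p$ is *$(d,\kappa)$-diffuse*, where $d\ge1$, if it is concentrated on a $d$-dimensional compact convex set $Q\subset B$ that lies in no indifference hyperplane for $p$, and
$$\mu_p(E)\le\kappa\,\frac{|E|}{|K|}\,\mu_p(K)\tag{4}$$
for every $d$-dimensional compact convex $K\subset Q$ and every Borel set $E\subset K$. Volumes here are $d$-dimensional. Taking $K=Q$ shows that indifference hyperplanes are null.

**3.2 Remarks:** Condition (4) holds if the density $f$ on $Q$ satisfies $\sup_Kf\le\kappa\operatorname{avg}_Kf$ for all such $K$. This covers the following cases, in which $\gamma>0$.

(a) The prior satisfies $\mu_p\sim m$, and $\kappa$ is its density ratio.

(b) $f=h^\gamma$ with $h\ge0$ concave, and $\kappa=2^{d+\gamma}$. Indeed, $h\ge h(z)/2$ on $(K+z)/2$ for every $z\in K$.

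(c) $f=|P|^\gamma$ with $P$ a polynomial of degree $k$, and $\kappa=2(8d)^{k\gamma}$. The inequality of Brudnyi and Ganzburg (1973) states that $\sup_K|P|\le(4d|K|/|E|)^k\sup_E|P|$ for measurable $E\subset K$ of positive volume. Apply it to $E=\{z\in K:f(z)\le2\operatorname{avg}_Kf\}$, which has at least half the volume of $K$.

Multiplying a density by a function bounded above and away from zero changes only $\kappa$.

The idea of the proof is as follows. By (1), the probability of an $r$-inferior strategy is the posterior mass of types that are about to be cut off by a hyperplane far from $\pi_p$. Volume alone cannot control these masses, because the sets $C_{pt}$ can become arbitrarily thin. We instead record the distant cuts in an increasing sequence of Lipschitz functions. Each mass is bounded by the average increment of these functions over the current set of types. The averages would telescope if that set were fixed, and the next lemma shows that nestedness and convexity are an adequate substitute.

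**3.3 Lemma:** *Let $RU\supset K_1\supset\cdots\supset K_T\ni0$ be convex bodies in $\mathbb R^d$. Let $f_1\le\cdots\le f_{T+1}$ be $1$-Lipschitz functions on $\mathbb R^d$. Then*
$$\sum_{t=1}^T\operatorname{avg}_{K_t}(f_{t+1}-f_t)\le4^d\,d!\,\big[f_{T+1}(0)-f_1(0)+(2^{d+1}-2)R\big].$$

**Proof:** We use induction on $d$. For $d=0$, where a point has volume one, the sum telescopes.

Let $d\ge1$. The numbers $R_t=\max_{z\in K_t}\|z\|$ are positive and nonincreasing. Divide the indices into intervals on which $\rho/2<R_t\le\rho$, for $\rho=R,R/2,R/4,\dots$. Consider one such interval $[i,j]$. Choose $z\in K_j$ with $\|z\|>\rho/2$, put $e=z/\|z\|$, and let $P_t$ be the projection of $K_t$ on $e^\perp$.

For $i\le t\le j$, the length of the chord of $K_t$ above $y\in P_t$ is a nonnegative concave function of $y$, and it is at least $\|z\|$ at $y=0$. The region under its graph contains a cone with base $P_t$ and height $\|z\|$. Hence $|K_t|\ge\rho|P_t|/(2d)$. On the other hand, $K_t$ lies in the cylinder $P_t+[-\rho,\rho]e$, whose volume is $2\rho|P_t|\le4d|K_t|$.

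For $y\in e^\perp$, let $\bar f_t(y)$ be the average of $f_t(y+se)$ over $s\in[-\rho,\rho]$. Since $f_{t+1}-f_t\ge0$,
$$\operatorname{avg}_{K_t}(f_{t+1}-f_t)\le4d\,\operatorname{avg}_{P_t}(\bar f_{t+1}-\bar f_t).$$
The functions $\bar f_t$ are $1$-Lipschitz, increase with $t$, and satisfy $|\bar f_t(0)-f_t(0)|\le\rho/2$. The bodies $P_t$ are nested, contain $0$, and lie in $\rho U$. By the induction hypothesis,
$$\sum_{t=i}^j\operatorname{avg}_{K_t}(f_{t+1}-f_t)\le4^d\,d!\,\big[f_{j+1}(0)-f_i(0)+(2^d-1)\rho\big].$$
Now add over the intervals. The values at $0$ telescope, and the numbers $\rho$ sum to at most $2R$. ∎

From now on let
$$\Gamma_d=12\cdot8^d\,(d+5)!\,.$$

**3.4 Proposition:** *Let $K_1\supset K_2\supset\cdots$ be convex bodies in $\mathbb R^d$ of diameter at most $2$, all containing a point $z^*$. Let $0<\delta\le1$. For each $t$, let $\mathcal H_t$ be a finite family of closed half-spaces, each containing both $K_{t+1}$ and $z^*+\delta U$. Put $E_t=\bigcup_{H\in\mathcal H_t}(K_t\setminus H)$. Then*
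$$\sum_t|E_t|/|K_t|\le\Gamma_d\log(3/\delta).$$

**Proof:** It suffices to bound the sum up to an arbitrary finite horizon. Let $w_t(v)$ be the width of $K_t$ in the unit direction $v$. The symmetric body $D_t=K_t-K_t+\delta U$ has support function $w_t(v)+\delta$. Divide the periods into consecutive *stages*: a stage that starts at $i$ ends at the last $j$ within the horizon such that $D_j\supset D_i/(2d)$.

We first count the stages. If another stage starts at $j+1$, then $w_{j+1}(v)+\delta<(w_i(v)+\delta)/(2d)$ for some $v$. Let $A$ be the largest volume of a section of $D_i$ perpendicular to $v$. Taking two cones over this section gives $|D_i|\ge2(w_i(v)+\delta)A/d$. Since $D_{j+1}\subset D_i$,
$$|D_{j+1}|\le2(w_{j+1}(v)+\delta)A\le|D_i|/2.$$
Also $\delta U\subset D_t\subset3U$ for all $t$. The number of stages is therefore at most
$$1+d\log_2(3/\delta)\le2.4\,d\log(3/\delta).\tag{5}$$

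Now fix a stage $[i,j]$. Let $c$ be the centroid of $K_j$, and move the origin to $(z^*+(d+1)c)/(d+2)$, which is interior to $K_j$. Consider a half-space $H=\{z:\langle v,z\rangle\le h\}\in\mathcal H_t$, where $\|v\|=1$ and $i\le t<j$. By hypothesis, $h-\langle v,z^*\rangle\ge\delta$.

By Minkowski's centroid inequality, the distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ of the corresponding width. Since $H\supset K_j$, this gives $h-\langle v,c\rangle\ge w_j(v)/(d+1)$. Combining the two inequalities,
$$h\ge\frac{\delta+w_j(v)}{d+2}\ge\frac{w_i(v)}{\Lambda},\qquad\text{where }\Lambda=2d(d+2).$$
Thus $H=\{\ell_H\le1\}$ for a linear function $\ell_H$ satisfying $|\ell_H|\le\Lambda$ on $K_i-K_i$.

For $i\le t\le j$, let $f_t$ be the maximum of $0$ and all the functions $\ell_H$ with $H\in\mathcal H_\tau$ and $i\le\tau<t$. These functions are positively homogeneous and increase with $t$. Moreover, $f_t\le1$ on $K_t$, and $f_{t+1}>1$ on $E_t$ when $t<j$.

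Let $i\le t<j$. A uniform point of $K_t$ can be written $sY$, where $Y$ lies on the boundary of $K_t$ and $s$ is independent of $Y$ with density $ds^{d-1}$ on $[0,1]$. Given $Y$, the probability that $f_{t+1}(sY)>1$ is zero if $f_{t+1}(Y)\le1$. Otherwise it equals
$$1-f_{t+1}(Y)^{-d}\le d\,(f_{t+1}(Y)-1)\le d\,(f_{t+1}(Y)-f_t(Y)).$$
The mean of $s$ is $d/(d+1)$, so homogeneity gives
$$|E_t|/|K_t|\le(d+1)\operatorname{avg}_{K_t}(f_{t+1}-f_t).\tag{6}$$

By John's theorem for symmetric convex bodies, there are linear coordinates in which $U\subset K_i-K_i\subset\sqrt d\,U$. In these coordinates each $f_t$ is $\Lambda$-Lipschitz and $K_i\subset\sqrt d\,U$. The averages in (6) are unchanged. Apply Lemma 3.3 to the functions $f_t/\Lambda$, which vanish at $0$, and bound the term $t=j$ by one. This yields
$$\sum_{t=i}^j\frac{|E_t|}{|K_t|}\le1+(d+1)\Lambda\,4^d\,d!\,2^{d+1}\sqrt d\le5\,d^{3/2}\,8^d\,(d+2)!\,.$$
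Multiplying by (5), and using $d^{5/2}\le(d+3)(d+4)(d+5)$, completes the proof. ∎

**3.5 Theorem:** *Suppose that $\mu_p$ is $(d,\kappa)$-diffuse, the other players' priors being arbitrary. Then for every BSP $\varphi$, every $(\pi,s^\infty)\in\operatorname{supp}\varphi$, and every $0<r\le2$,*
$$\sum_{t=1}^\infty I_{pt}(r)\le\kappa\,\Gamma_d\log(6/r)\qquad\text{and}\qquad\sum_{t=1}^\infty g_{pt}\le5\kappa\,\Gamma_d.\tag{7}$$
*If $\mu_p\sim m$, then (7) holds with $\kappa$ equal to the density ratio and $d=(\#S_p-1)\,\#S_{-p}$.*

**Proof:** Work in the affine hull of $Q$, with $K_t=Q\cap C_{pt}$ and $z^*=\pi_p$. By Proposition 2.4, the $K_t$ are nested convex bodies containing $z^*$. For each $r$-inferior strategy $a$ in period $t$, consider the linear function
$$F_a(\theta)=\theta(s_{pt},\sigma_{-pt})-\theta(a,\sigma_{-pt}).$$
Its gradient has norm at most $2$, it is nonnegative on $K_{t+1}$, and $F_a(z^*)\ge r$. Hence $\{F_a\ge0\}$ contains both $K_{t+1}$ and $z^*+(r/2)U$. Let $\mathcal H_t$ consist of these sets, omitting any that equal the whole affine hull.

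We have $F_a\le0$ on $C_{pt}(a)$, and $Q\cap\{F_a=0\}$ is null. Thus $Q\cap C_{pt}(a)\subset E_t$ up to a null set. Distinct sets $C_{pt}(a)$ overlap only in null sets, so (1) and (4) give
$$I_{pt}(r)\le\kappa\,|E_t|/|K_t|.\tag{8}$$
Proposition 3.4 with $\delta=r/2$ proves the first inequality in (7). The second follows from (3), because $\int_0^2\log(6/r)\,dr=2+2\log3<5$.

Now let $\mu_p\sim m$, and put
$$V=\Big\{\theta\in\mathbb R^S:\sum_a\theta(a,s_{-p})=0\text{ for all }s_{-p}\Big\}.$$
This subspace has dimension $(\#S_p-1)\,\#S_{-p}$. Payoff differences between player $p$'s strategies depend only on the orthogonal projection of $\theta$ on $V$. So $C_{pt}$ and $C_{pt}(a)$ are the preimages in $B$ of cones in $V$.

The projection of the uniform distribution on $B$ is rotation invariant and has no atom at $0$. It therefore gives these cones the same probabilities as the uniform distribution on $Q=B\cap V$. By (1),
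$$\sigma_{pt}(a)\le\kappa\,\frac{m(C_{pt}(a))}{m(C_{pt})}=\kappa\,\frac{|Q\cap C_{pt}(a)|}{|Q\cap C_{pt}|}.$$
The preceding argument now gives (8) and (7) for this $Q$, with $z^*$ the projection of $\pi_p$. ∎

**3.6 Corollary:** *Suppose that each $\mu_p$ is $(d_p,\kappa_p)$-diffuse, and put $M=5\sum_p\kappa_p\Gamma_{d_p}$. The following hold for every BSP and every $(\pi,s^\infty)$ in its support.*

*(i) For each $\varepsilon>0$, $\sigma_t$ is an $\varepsilon$-Nash equilibrium of $\pi$ in all but at most $M/\varepsilon$ periods.*

*(ii) There are constants $c$ and $k$, depending only on $\pi$ and $M$, such that $\sum_t\operatorname{dist}(\sigma_t,N(\pi))^k\le c$. In particular, $\operatorname{dist}(\sigma_t,N(\pi))\to0$.*

*(iii) There is a constant $c$, depending only on $\pi$ and $M$, with the following property. For $\varepsilon,\eta\in(0,1)$, there are at most $c\,\eta^{-1}\log(2/\varepsilon)$ periods in which $\operatorname{dist}(\sigma_t,N(\pi))>\varepsilon$ and every positive $\sigma_{pt}(a)$ is at least $\eta$.*

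**Proof:** Assertion (i) is immediate from (7). The sum of the players' gaps and the distance to $N(\pi)$ are continuous semialgebraic functions of the mixed strategy profile, and they have the same zeros. The Łojasiewicz inequality (Bochnak, Coste, and Roy (1998), Corollary 2.6.7) therefore gives $c',k\ge1$ with $\operatorname{dist}(\sigma_t,N(\pi))^k\le c'\sum_pg_{pt}$. This proves (ii).

In a period counted in (iii), some player $p$ has a strategy of positive probability whose loss is at least $r=\varepsilon^k/(c'n)$. Then $I_{pt}(r)\ge\eta$, and the first inequality in (7) applies. ∎

**3.7 Remarks:** Corollary 3.6 (ii) contains Jordan's Theorem 3.8. The bound on the *number* of exceptional periods cannot be replaced by a bound on the *date* of the last one. In Jordan's Example 2.7, the process can select an uninformative pure equilibrium for arbitrarily long and then switch to an informative one, whose expectations are typically not a Nash equilibrium of the true game.

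The factorial in $\Gamma_d$ arises from the loss of a factor proportional to $d$ at each step of the induction in Lemma 3.3. We next show that these losses can all occur together.

For $0<\delta<1$, a *$\delta$-scheme* in $\mathbb R^k$ is a finite list of pairs $(K_i,H_i)$ such that:

- $K_i$ is a polytope in the open unit ball, with $0$ in its interior;
- $H_i$ is a closed half-space containing $\delta U$ in its interior;
- $K_{i+1}\subset K_i\cap H_i$.

Its *caps* are the sets $Z_i=K_i\setminus H_i$, and its *value* is $\sum_i|Z_i|/|K_i|$. Write $Z=\bigcup_iZ_i$.

**3.8 Lemma:** *For $k\ge2$ and $\delta,\zeta\in(0,1)$, there is a $\delta$-scheme in $\mathbb R^k$ with value at least $(1-\zeta)\,k!\log(1/\delta)$ and with $|Z\cap K_i|\le\zeta|K_i|$ for all $i$.*

**Proof:** In dimension one, take $K_i=[-\eta,b_i]$ and $H_i=(-\infty,b_{i+1}]$. Let $\eta$ be small, and let the $b_i$ decrease in small steps from just below $1$ to just above $\delta$. The value can be made arbitrarily close to $\log(1/\delta)$.

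It now suffices to turn a scheme in $\mathbb R^k$ into a scheme in $\mathbb R^{k+1}$ that has almost $k+1$ times its value and satisfies the condition on $Z$. Let $K_*$ be the intersection of the last polytope and the last half-space of the given scheme. Fix $0<\gamma<1$.

*We first make the caps small.* Consider a pair $(K,H)$ with $H=\{\langle v,x\rangle\le h\}$ and $\|v\|=1$. Put $q(x)=\langle v,x\rangle+\beta\|x\|^2$, where $\beta>0$. Starting from $P=K$, choose a maximizer $z$ of $q$ on $P$. If $q(z)\le h+2\beta$, stop. Otherwise record the pair $(P,G)$, where
$$G=\{x:\langle\nabla q(z),x-z\rangle\le-\beta\gamma^2\},$$
replace $P$ by $P\cap G$, and repeat. Later maximizers are at distance at least $\beta\gamma^2/(1+2\beta)$ from $z$, so the procedure stops.

The identity
$$q(x)-q(z)=\langle\nabla q(z),x-z\rangle+\beta\|x-z\|^2$$
shows that $P\setminus G\subset z+\gamma U$. It also shows that $G\supset\{q\le h+\beta\}\supset H\cap U$. Hence replacing each original pair by its recorded pairs gives a $\delta$-scheme whose polytopes all contain $K_*$. The new caps arising from $(K,H)$ cover $K\cap\{\langle v,x\rangle>h+2\beta\}$, and $|P|\le|K|$. The loss of value is therefore arbitrarily small when $\beta$ is small.

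*We then add a dimension.* Let $(K_i,H_i)$ now denote the refined scheme. The convex hull of $K_i\times\{0\}$ and $\bar Z_i\times\{1\}$ is the region under a piecewise affine concave function $\psi_i:K_i\to[0,1]$, which equals $1$ on $Z_i$. Its volume is
$$\int_{K_i}\psi_i=\int_0^1|(1-s)K_i+s\bar Z_i|\,ds=\frac{|K_i|}{k+1}+O(\gamma).$$
The last step follows from Steiner's formula, because $\bar Z_i$ lies in a ball of radius $\gamma$ and $K_i\subset U$. The implied constant depends only on $k$. Define
$$K_i'=\{(x,y):x\in K_i,\ |y|\le\eta_i(\psi_i(x)+\gamma)\},\qquad H_i'=H_i\times\mathbb R.$$
Take $\eta_1>0$ small, and each $\eta_{i+1}>0$ small enough relative to $\eta_i$. Then these pairs form a $\delta$-scheme with $|K_{i+1}'|\le\zeta|K_i'|/2$. Since $|K_i|\ge|K_*|>0$, its caps satisfy
$$\frac{|Z_i'|}{|K_i'|}=\frac{(1+\gamma)|Z_i|}{\int_{K_i}(\psi_i+\gamma)}=(k+1+o(1))\frac{|Z_i|}{|K_i|}$$
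uniformly in $i$ as $\gamma\to0$. Thus the value is multiplied by almost $k+1$.

For small $\gamma$, each of these fractions is also below $\zeta/2$. The union of the new caps meets $K_i'$ only within $Z_i'\cup K_{i+1}'$, so the condition on $Z$ holds. ∎

**3.9 Theorem:** *Let $d\ge4$, $\kappa\ge1$, and $0<r<d^{-2}$. Let there be two players, with $\#S_1=2$ and $\#S_2=d$. There are priors $\mu_1\sim m$ and $\mu_2\sim m$, with the density ratio of $\mu_1$ at most $\kappa$, and a BSP with a point in its support at which*
$$\sum_tI_{1t}(r)\ge\frac\kappa2\,(d-2)!\,\log\frac1{d^2r}.\tag{9}$$
*For $r=1/(ed^2)$, this gives $\sum_tg_{1t}\ge\kappa\,(d-2)!/(2ed^2)$.*

**Proof:** Take a scheme from Lemma 3.8 with $k=d-2$, $\delta=d^2r$, and $\zeta$ small. Let $S_1=\{a,b\}$. For $\theta\in B$, put $w=\theta(a,\cdot)-\theta(b,\cdot)\in\mathbb R^d$.

Let $e_1=(1,\dots,1)/\sqrt d$, choose a unit vector $e_2\perp e_1$, and identify $\{e_1,e_2\}^\perp$ with $\mathbb R^k$. Write $w=w_1e_1+w_2e_2+w'$. Where $w_2>0$, set $\xi=w_1/w_2$ and $z=\sqrt d\,w'/w_2$. Under the uniform distribution on $B$, the vector $w$ is rotation invariant. On $\{w_2>0\}$, the density of $(\xi,z)$ is therefore proportional to $(1+\xi^2+\|z\|^2/d)^{-d/2}$.

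Let $\mu_1$ have density proportional to $\kappa$ on $\{w_2>0,\ z\in Z\}$ and to $1$ elsewhere. As $\eta\to0$, the law of $z$ given $w_2>0$ and $|\xi|\le\eta$ converges to the law $\nu$ with density proportional to
$$(1+\|z\|^2/d)^{-d/2}\,\big(1+(\kappa-1)1_Z(z)\big).$$
The first factor lies between $e^{-1/2}$ and $1$ on $U$. Since $e^{-1/2}>1/2$, for small $\zeta$ we have
$$\sum_i\frac{\nu(Z_i)}{\nu(K_i)}\ge\frac{e^{-1/2}\kappa}{1+\kappa\zeta}\sum_i\frac{|Z_i|}{|K_i|}>\frac\kappa2\,k!\log\frac1\delta.\tag{10}$$

List the facet half-spaces of $K_1$, then $H_1$, then the facet half-spaces of $K_2$, then $H_2$, and so on. Regard them as successive cuts of $\mathbb R^k$, and delete those that remove no mass. Each remaining cut has a conditional survival probability under $\nu$ in $(0,1)$.

Any number in $(0,1)$ is a finite product of strictly increasing factors that are below one and as close to one as desired. We may therefore carry out each cut in several parallel steps, so that the survival probabilities exceed $1/2$ and increase strictly along the whole list. The added hyperplanes are farther from $0$ than the cut they subdivide. Subdivision does not decrease the sum of the removal probabilities.

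Call the resulting half-spaces $G_t=\{\langle v_t,z\rangle\le h_t\}$, $t=3,\dots,T$, where $\|v_t\|=1$ and $h_t>0$. Let $y_t^0$ be their survival probabilities. By (10), the sum of $1-y_t^0$ over those $t$ with $h_t>\delta$ strictly exceeds the right side of (9).

Prescribe the following expectations about player 2:
$$x_1=\frac{e_1-\eta e_2}{\sqrt d},\qquad x_2=\frac{e_1+\eta e_2}{\sqrt d},\qquad x_t=\frac{e_1}{\sqrt d}+\frac{h_te_2-\sqrt d\,v_t}{d^2\max\{1,h_t\}}\quad(t\ge3).$$
For small $\eta$, each differs from $(1/d,\dots,1/d)$ by a vector orthogonal to $e_1$ of norm less than $1/d$. So each is a completely mixed strategy.

Let player 1 choose $b$ in period 1 and $a$ in periods $2,\dots,T$. Up to a null set, the first two choices reveal exactly that $w_2>0$ and $|\xi|\le\eta$. For $t\ge3$,
$$\langle w,x_t\rangle=w_2\Big[\frac{\xi}{\sqrt d}+\frac{h_t-\langle v_t,z\rangle}{d^2\max\{1,h_t\}}\Big].$$
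Let $y_t=\sigma_{1t}(a)$ be defined by (1). As $\eta\to0$, we obtain $y_1\to1/2$, $y_2\to0$, and $y_t\to y_t^0$ for $t\ge3$. Fix $\eta$ so small that
$$0<y_2<y_1<y_3<\cdots<y_T<1$$
and the sum of $1-y_t$ over those $t\ge3$ with $h_t>\delta$ still exceeds the right side of (9).

Let player 2 choose his first strategy in all $T$ periods. Each $y_t$ lies outside the convex hull of its predecessors. Hence some affine function of $y$ is negative at $y_1,\dots,y_{t-1}$ and positive at $y_t$. Assign this function as the payoff of any strategy $j\ne1$, assign zero to strategy 1, and assign negative payoffs to the rest. After scaling into $B$, this shows that $C_{2t}(j)$ has nonempty interior. So does $C_{2t}(1)$, which contains the types for which strategy 1 is dominant. Section 2.5 now gives a fitted prior $\mu_2\sim m$, and Proposition 2.4 gives a BSP with these expectations.

Take $\pi_1(a,\cdot)=e_2$, $\pi_1(b,\cdot)=0$, and any $\pi_2\in C_{2,T+1}$. This game, with an extension of the prescribed history, lies in the support. For $t\ge3$, the loss of $b$ is $\min\{h_t,1\}/d^2$, which exceeds $r$ whenever $h_t>\delta$. In those periods $I_{1t}(r)=1-y_t$, which proves (9). The last assertion follows from $g_{1t}\ge rI_{1t}(r)$. ∎

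**3.10 Example:** Jordan's Example 3.11 exhibits nonconvergence with singular priors, and he suggests that an absolutely continuous version may exist. We construct one, retaining his device of alternating between two pairs of strategies. In our example $\mu_2\sim m$, and $\mu_1$ has an almost everywhere positive density on $B$. This density can be chosen to be bounded above or, alternatively, to be bounded away from zero.

Let $S_1=\{a,b,c\}$ and $S_2=\{L,R\}$. Write $x_t=\sigma_{2t}(L)$ and $y_t=\sigma_{1t}$. The first six periods are as follows.

| $t$ | $x_t$ | $y_t$ | $s_t$ |
|---|---|---|---|
| 1 | $1/2$ | $(1/8,\ 3/4,\ 1/8)$ | $(b,L)$ |
| 2 | $1/10$ | $(1/10,\ 4/5,\ 1/10)$ | $(a,L)$ |
| 3 | $9/10$ | $(0,\ 3/5,\ 2/5)$ | $(c,L)$ |
| 4 | $4/5$ | $(0,\ 2/5,\ 3/5)$ | $(c,R)$ |
| 5 | $1/5$ | $(2/5,\ 3/5,\ 0)$ | $(a,L)$ |
| 6 | $3/10$ | $(3/5,\ 2/5,\ 0)$ | $(a,R)$ |

In each of these periods, both of player 2's strategies are chosen by open sets of surviving types. For $t\le2$, this holds because $y_1$ and $y_2$ are linearly independent. For $3\le t\le6$, consider types whose payoff difference between $L$ and $R$ is a positive multiple of $(-\alpha,1,-\alpha')$, with $\alpha,\alpha'\in(1/2,2)$. They all choose $L$ in periods 1 and 2. In periods 3 to 6 they choose $L$ when, respectively, $\alpha'<3/2$, $\alpha'<2/3$, $\alpha<3/2$, and $\alpha<2/3$. Let $\mu_2\sim m$ be the prior fitted to these six periods.

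For player 1, all three strategies are chosen by open sets of surviving types in periods 1 and 2. In period 3 this is true of exactly $b$ and $c$. Up to a null set, the types that survive period 3 are those of the form
$$\theta(a,x)-\theta(b,x)=A(u-x),\qquad\theta(c,x)-\theta(b,x)=A'(x-v),$$
with $A,A'>0$ and $1/10<u<1/2<v<9/10$. Such a type chooses $a$ if $x<u$, $b$ if $u<x<v$, and $c$ if $x>v$.

After period 6, the pair $(u,v)$ ranges over $(3/10,1/2)\times(1/2,4/5)$. The image of $m$ on this rectangle has a density bounded above and away from zero. To see this, use the coordinates $(\theta(b,\cdot),A,A',u,v)$. The Jacobian is a constant multiple of $AA'$. For each $(u,v)$, the other coordinates range over a set that is uniformly bounded and contains a fixed box.

Let the true payoff function $\pi_1$ have $\pi_1(b,\cdot)=0$, $A=A'=1/2$, $u=9/20$, and $v=3/5$. For $k\ge1$, set
$$x_{5+2k}=\frac25-\frac1{10(k+1)},\qquad x_{6+2k}=\frac35+(-1)^k\omega_k,$$
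where either $\omega_k=1/(20k)$ for all $k$ or $\omega_k=20^{-k}$ for all $k$. For $t\ge7$, let player 1 choose the unique best reply for $\pi_1$, and let player 2 choose $L$. The surviving types of player 1 then divide between $a$ and $b$ in odd periods, and between $b$ and $c$ in even periods. Both parts always have positive volume.

For $t\ge7$, take $y_t=(1-\beta_t,\beta_t,0)$ if $t$ is odd and $y_t=(0,\beta_t,1-\beta_t)$ if $t$ is even. Under $\mu_2(\cdot\mid C_{2t})$, the probability that $L$ is optimal against $y_t$ is continuous in $\beta_t$. By the choices in periods 3 to 6, it equals $0$ at $\beta_t=2/5$ and $1$ at $\beta_t=3/5$. Choose $\beta_t\in(2/5,3/5)$ recursively so that it equals $x_t$. Then (1) holds for player 2 in every period.

The surviving interval for $v$ shrinks to a point, and $\sigma_{1t}(s_{1t})\le3/5$ for $t\ge7$. Section 2.5 therefore gives a fitted prior $\mu_1$ with an almost everywhere positive density. By (2), the masses of the exit sets in periods $5+2k$ and $6+2k$ lie between constant multiples of $(2/5)^{2k}$ and $(3/5)^{2k}$. For $k\ge3$, their volumes are within constant factors of
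$$k^{-2}(\omega_{k-1}+\omega_{k-2})\qquad\text{and}\qquad\omega_{k-2}-\omega_k,$$
respectively. If $\omega_k=1/(20k)$, these volumes are at least a constant times $k^{-3}$, so the density is bounded above. If $\omega_k=20^{-k}$, they are $O(20^{-k})$, so the density is bounded away from zero.

Choose any $\pi_2\in\bigcap_tC_{2t}$, a set which is nonempty by compactness. By Proposition 2.4, $(\pi,s^\infty)$ lies in the support of a BSP with these expectations. In every odd period $t\ge7$, strategy $b$ has probability at least $2/5$ and loss at least $1/40$. Thus $g_{1t}\ge1/100$ infinitely often, and the expectations do not approach $N(\pi)$.

## 4. Conclusion

When myopic players have independent priors with densities bounded above and away from zero, the total Nash gap of a Bayesian strategy process is bounded uniformly over all games of a given size and all possible histories. Consider a player whose prior has density ratio at most $\kappa$ and whose payoff differences have dimension $d\ge4$. Theorems 3.5 and 3.9 show that the worst case of his total gap, over strategy sets, opponents' priors, processes, games, and histories, is $\kappa\,d!$ up to a factor $e^{O(d)}$.

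Like Jordan's theorem, these results concern expectations. They do not say that a player's own behavior approaches a mixed equilibrium strategy, which is in general too much to ask (Foster and Young (2001)).

Two questions remain open. In Theorem 3.9 the opponent's density ratio is finite but uncontrolled, so a smaller bound may hold when all priors are exactly uniform. Also, the upper bound relies on the convexity of the sets of surviving types. This can fail for patient players, and I do not know which priors would give a comparable bound for them.

## References

Bochnak, J., M. Coste, and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer, Berlin.

Brudnyi, Yu. A., and M. I. Ganzburg (1973), "On an Extremal Problem for Polynomials in $n$ Variables", *Mathematics of the USSR-Izvestiya*, **7**, pp. 345-356.

Cai, Y., A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang (2026), "Efficient Online Inverse Optimization with $O(d)$ Regret", arXiv:2609.13440.

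Foster, D. P., and H. P. Young (2001), "On the Impossibility of Predicting the Behavior of Rational Agents", *Proceedings of the National Academy of Sciences*, **98**, pp. 12848-12853.

Fudenberg, D., and D. K. Levine (1992), "Maintaining a Reputation when Strategies are Imperfectly Observed", *Review of Economic Studies*, **59**, pp. 561-579.

Gollapudi, S., G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider (2021), "Contextual Recommendations and Low-Regret Cutting-Plane Algorithms", arXiv:2106.04819.

Gupta, A., G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff (2026), "Optimal and Efficient Online Inverse Optimization", arXiv:2610.08735.

Jordan, J. S. (1991), "Bayesian Learning in Normal Form Games", *Games and Economic Behavior*, **3**, pp. 60-81. Section numbers refer to Discussion Paper No. 257, Center for Economic Research, University of Minnesota, July 1990.

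Jordan, J. S. (1992), "The Exponential Convergence of Bayesian Learning in Normal Form Games", *Games and Economic Behavior*, **4**, pp. 202-217.

Jordan, J. S. (1995), "Bayesian Learning in Repeated Games", *Games and Economic Behavior*, **9**, pp. 8-20.

Kalai, E., and E. Lehrer (1993), "Rational Learning Leads to Nash Equilibrium", *Econometrica*, **61**, pp. 1019-1045.

Lobel, I., R. Paes Leme, and A. Vladu (2016), "Multidimensional Binary Search for Contextual Decision-Making", arXiv:1611.00829.

Noguchi, Y. (2015), "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to $\varepsilon$-Nash Equilibrium", *Econometrica*, **83**, pp. 353-373.

Nyarko, Y. (1998), "Bayesian Learning and Convergence to Nash Equilibria without Common Priors", *Economic Theory*, **11**, pp. 643-655.

Sakaue, S. (2026), "Tight Regret Bound for Online Inverse Linear Optimization via Multiscale Matrix Weights", arXiv:2609.26978.

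Sandroni, A., and R. Smorodinsky (1999), "The Speed of Rational Learning", *International Journal of Game Theory*, **28**, pp. 199-210.
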